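# On the Size and Depth of Bayesian Networks for Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Melibari and Poupart (2015) showed that a complete and decomposable Sum-Product Network (SPN) $\mathcal S$ over $N$ variables can be converted into a bipartite Bayesian Network (BN) of size $O(N|\mathcal S|)$, with Algebraic Decision Diagrams (ADDs) as conditional distributions. We remove the factor $N$. Every complete and consistent SPN can be converted in time $O(|\mathcal S|)$ into a BN of size $O(|\mathcal S|)$, from which a symbolic form of Variable Elimination recovers the SPN in linear time. We then study shallow BNs. With $d$ hidden layers, size $N^{1/d}|\mathcal S|\operatorname{polylog}|\mathcal S|$ suffices for every complete and decomposable SPN, whatever its depth and however it splits its variables. Finally, we prove that one hidden layer requires size $\Omega(N|\mathcal S|)$ in the worst case. The factor $N$ is therefore exactly the cost of a bipartite graph.

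## 1 Introduction

Sum-Product Networks (Poon & Domingos, 2011) describe a distribution by a circuit that computes its marginals. Bayesian Networks describe it by a process that generates samples. Comparing the two models requires knowing how much a description grows when it is translated.

The basic result in the direction from SPNs to BNs is due to Zhao et al. (2015). They attach a hidden variable to every sum node, and they give each observable variable $X$ an ADD that copies the part of the SPN above $X$. The result is a bipartite BN of size $O(N|\mathcal S|)$ for decomposable SPNs and $O(N|\mathcal S|^2)$ for consistent ones. Since $N$ can be proportional to $|\mathcal S|$, these bounds are quadratic and cubic in the input size. To our knowledge, $O(N|\mathcal S|)$ has remained the best bound stated for general decomposable SPNs, and no matching lower bound has been given.

This paper makes three contributions. First, we reduce both bounds to the optimal $O(|\mathcal S|)$, and we do the same for the time needed to recover the SPN. This construction is elementary, but its BN may be deep. Second, we show that most of the saving is available at constant depth. Up to logarithmic factors, a second hidden layer lowers the overhead from $N$ to $\sqrt N$, and $d$ hidden layers lower it to $N^{1/d}$. This is our main technical result. Third, we show that no choice of hidden variables or ADDs improves on $N|\mathcal S|$ within bipartite BNs. Up to logarithmic factors, this remains true when a constant error is allowed.

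## 2 Related Work

Peharz et al. (2015) showed that a complete and consistent SPN can be made decomposable at the cost of a factor $O(N)$. Together with the theorem of Zhao et al., this gives BNs of size $O(N^2|\mathcal S|)$ for consistent SPNs. Peharz et al. (2017) obtained a BN from an augmented SPN, whose size can be quadratic in $|\mathcal S|$. Their *switching parents* record whether a sum node is reached, and the activation variables of our linear construction play the same role. That construction combines them with the standard top-down sampler for SPNs and the standard use of Boolean gates as BN nodes (Cooper, 1990).

Butz et al. (2020) decompile SPNs into minimal independence maps, with the aim of inverting a compilation procedure. Zhang et al. (2025) convert *structured* decomposable circuits, in which all products follow one fixed hierarchy of variables, into tree-shaped BNs. We assume no such hierarchy, and its absence is the main difficulty in our shallow construction. Classical depth reduction (Valiant et al., 1983) does apply to unstructured circuits, but it gives polylogarithmic depth at a polynomial cost in size.

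Our proofs borrow several ideas. Cutting a tree where subtree sizes cross multiples of a threshold comes from parallel tree contraction (Gazit et al., 1988). Nested checkpoints appear in Bennett (1989) and Griewank (1992). Summarizing a set of descendants by its first element in a random order follows Cohen (1997). Lovett & Viola (2012) used error-correcting codes as hard distributions for shallow samplers, and dimension counting for BNs with hidden variables is standard (Geiger et al., 1996).

## 3 Preliminaries

The observable variables $\mathbf X=\{X_1,\dots,X_N\}$ are Boolean, and $N\ge2$. A node of a directed acyclic graph (DAG) counts as its own descendant. The size of a graph is its number of nodes plus its number of edges. Arithmetic operations have unit cost.

### 3.1 Bayesian Network

A BN $\mathcal B$ is a DAG of variables with finite domains, each with a conditional probability distribution (CPD) given its parents. The joint distribution is the product of the CPDs. Variables outside $\mathbf X$ are *hidden*. As in Zhao et al. (2015), $|\mathcal B|$ is the size of the graph plus the sum of the sizes of the individual CPDs.

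The *depth* of $\mathcal B$ is the number of edges on its longest directed path. A BN with $d$ hidden layers above an observable layer has depth at most $d$, and edges may skip layers. By a *bipartite* BN we mean one of depth at most 1.

### 3.2 Algebraic Decision Diagram

An ADD (Bahar et al., 1997) is a rooted DAG whose terminals hold real numbers. Each internal node tests a variable and has one outgoing edge per value. An assignment selects a path from the root, and hence a number. The ADD of a CPD may test the variable and its parents.

A table is, up to a constant factor in size, an ADD shaped as a complete tree. The ADDs we construct respect a common variable order. Our lower bounds allow arbitrary ADDs.

### 3.3 Sum-Product Network

An SPN $\mathcal S$ is a rooted DAG with indicators $\mathbb I_x,\mathbb I_{\bar x}$ of literals at its leaves. Each internal node computes a product or a nonnegatively weighted sum of its children. We write $f_v$ for the polynomial computed at $v$, and $f_v(\mathbf x)$ for its value when the indicators are set according to $\mathbf x$.

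The *scope* of $v$ is the set of variables with a literal below $v$. The root has scope $\mathbf X$, and we assume that $f_{\rm root}(\mathbf x)>0$ for some $\mathbf x$. The SPN defines the distribution $\Pr_{\mathcal S}(\mathbf x)\propto f_{\rm root}(\mathbf x)$. A BN *represents* $\mathcal S$ if its marginal on $\mathbf X$ is $\Pr_{\mathcal S}$.

**Definition 1** (Poon & Domingos, 2011). An SPN is

- *complete* if the children of each sum node have equal scopes;
- *consistent* if no product node has a literal below one child and its negation below another;
- *decomposable* if the children of each product node have disjoint scopes.

Every decomposable SPN is consistent.

## 4 Main Results

We state the four theorems here and prove them in the subsections that follow.

**Theorem 1.** Every complete and consistent SPN $\mathcal S$ can be converted in time $O(|\mathcal S|)$ into a BN of size $O(|\mathcal S|)$ that represents it. All variables of this BN are Boolean and have at most two parents.

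**Theorem 2.** Symbolic Variable Elimination (Algorithm 2), applied to the BN of Theorem 1, returns the binary form of $\mathcal S$ (Section 4.1) in time $O(|\mathcal S|)$.

**Remark 1.** Every CPD in Theorem 1 is a table with at most eight entries. Thus ADDs are unnecessary for a compact conversion once hidden variables may have parents.

**Theorem 3.** For every integer $d\ge1$, every complete and decomposable SPN $\mathcal S$ is represented by a BN with Boolean variables and ADD CPDs that has depth at most $d$ and size
$$O\big(N^{1/d}\,|\mathcal S|\,\log N\,\log^5|\mathcal S|\big).$$
The implied constant is absolute. A randomized algorithm that never errs finds this BN in expected time of the same order.

**Theorem 4.** There is a constant $c_0$ such that the following holds for all sufficiently large $N$ and all $M$ with $c_0N\le M\le2^{N/8}$.

1. Some complete and decomposable SPN over $N$ variables, of size at most $M$, requires size $\Omega(M)$ in every BN that represents it, and size $\Omega(NM)$ in every bipartite BN that represents it.
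2. Some complete and decomposable SPN over $N$ variables, of size at most $M$, requires size $\Omega(NM/\log^2M)$ in every bipartite BN whose marginal on $\mathbf X$ is within total variation distance $1/20$ of its distribution.

**Remark 2.** For decomposable SPNs of size polynomial in $N$, the worst-case ratio $|\mathcal B|/|\mathcal S|$ is therefore as follows. The earlier bound was $O(N)$ in every column.

| Depth | $1$ | $2$ | $d$ | unrestricted |
|---|---|---|---|---|
| Ratio | $\Theta(N)$ | $O(\sqrt N\log^6N)$ | $O(N^{1/d}\log^6N)$ | $\Theta(1)$ |

### 4.1 Binary Form

**Definition 2.** An SPN is in *binary form* if each literal labels at most one leaf, each internal node has exactly two outgoing edges, and the weights $w_{v,0},w_{v,1}$ of each sum node $v$ are positive with sum 1. Parallel edges are allowed, and children are counted with multiplicity.

The normalization step in the next lemma is that of Zhao et al. (2015) and Peharz et al. (2015).

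**Lemma 5.** A complete and consistent SPN can be put in binary form in time and size $O(|\mathcal S|)$. The transformation preserves the distribution, completeness, consistency and, if it holds, decomposability.

*Proof.* Merge equal leaves. Replace each node with more than two children by a binary tree of nodes of the same type, giving new sum edges weight 1.

Compute the value $Z_v$ of each node when all indicators are 1. Delete each sum edge $(v,u)$ whose weight $w$ satisfies $wZ_u=0$, since it contributes the zero polynomial. Then delete the unreachable nodes. Every remaining node has $Z_v>0$, and its scope is unchanged by completeness.

Replace each remaining weight $w$ by $wZ_u/Z_v$. By induction, $v$ now computes $f_v/Z_v$. Finally, bypass all nodes of out-degree one. Every step takes linear time and preserves the structural properties. ∎

In the rest of Sections 4.1–4.4, $\mathcal S$ is in binary form. Give the sum nodes independent Boolean variables $H_v$ with $\Pr(H_v=b)=w_{v,b}$. An edge is *open* if it leaves a product node, or if it is edge number $H_v$ of a sum node $v$. A node is *active* if an open path leads to it from the root. Let $L_v$ be the set of literals reached from $v$ by open paths. Call $v$ *rigid* if no variable has both of its literals below $v$.

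**Lemma 6.** Let $\mathcal S$ be complete and consistent.

1. $L_v$ contains exactly one literal of each variable in $\operatorname{scope}(v)$. Moreover, $\Pr(L_v=\mathbf x)=f_v(\mathbf x)$ for every assignment $\mathbf x$ to that scope.
2. If two distinct open paths lead from the root to $u$, then $u$ is rigid.
3. If $u$ is rigid, then $f_u\in\{0,1\}$ whenever all indicators lie in $\{0,1\}$.

*Proof.* Let $a,b$ be the children of a product node. By consistency, a variable in both scopes has only one literal below $a$, and only that same literal below $b$. Hence every common descendant of $a$ and $b$ is rigid. Two distinct open paths from the root to $u$ must diverge at a product node, which proves (2).

We prove (1) by induction. It is immediate at a leaf. At a sum node $v$ it follows from completeness, because $H_v$ is independent of the sets $L_u$ of the children of $v$.

At a product node, $L_v=L_a\cup L_b$, and the two sets agree on shared variables. For a rigid descendant $u$ of $a$ or $b$, the induction hypothesis makes $L_u$ constant. So $L_a$ depends only on the variables $H_u$ at non-rigid descendants of $a$, and likewise for $L_b$. These two sets of variables are disjoint. Thus $L_a$ and $L_b$ are independent, and $\Pr(L_v=\mathbf x)=f_a(\mathbf x)f_b(\mathbf x)$.

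For (3), all descendants of $u$ are rigid. We claim that on $0/1$ inputs each of them computes the product of the distinct indicators below it. At a product node this follows inductively from $\mathbb I^2=\mathbb I$. At a rigid sum node, both children have the same literals below them and the weights sum to 1. ∎

### 4.2 SPN to BN

In the bipartite construction, each observable variable works out for itself which of its ancestors in $\mathcal S$ are active. Algorithm 1 computes this information once and shares it.

> **Algorithm 1: Build a linear-size BN**
>
> 1. Create the variables $H_v$ and a constant variable $A_{\rm root}=1$.
> 2. For each edge $e$ leaving a product node $v$, create $B_e=A_v$. For edge number $b$ of a sum node $v$, create $B_e=A_v\wedge[H_v=b]$.
> 3. For each non-root node $u$ with incoming edges $e_1,\dots,e_k$, create $O_{u,1}=B_{e_1}$ and $O_{u,i}=O_{u,i-1}\vee B_{e_i}$ for $2\le i\le k$. Write $A_u$ for $O_{u,k}$.
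> 4. Give each observable $X$ the parents $A_u$, where $u$ ranges over the leaves of $X$. Set $X=1$ exactly when the leaf $\mathbb I_x$ exists and $A_{\mathbb I_x}=1$.

*Proof of Theorem 1.* Apply Lemma 5 and Algorithm 1. The resulting graph is acyclic because $\mathcal S$ is. It has $O(|\mathcal S|)$ Boolean variables. Each has at most two parents and is created in constant time.

By induction from the root, $B_e=1$ exactly when $e$ is open and its tail is active, and $A_u=1$ exactly when $u$ is active. Hence $\mathbf X$ is the assignment $L_{\rm root}$, which has distribution $\Pr_{\mathcal S}$ by Lemma 6(1). ∎

### 4.3 BN to SPN

Evidence on $\mathbf X$ is specified by $0/1$ values of the indicators. For a Boolean variable $V$, let $g^V$ denote the factor that equals $g$ if $V=1$ and equals $1$ if $V=0$. The probability of the evidence is
$$\mathbb E\Big[\prod_{X\in\mathbf X}\mathbb I_x^{\,X}\,\mathbb I_{\bar x}^{\,1-X}\Big].\tag{1}$$

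Like Zhao et al. (2015), we run Variable Elimination symbolically, with factor operations suited to the constructed BN. Each arithmetic operation is recorded as a circuit node. Our operations use the determinism of the BN to split factors, so that every intermediate factor has the form $g^V$ for a circuit node $g$.

> **Algorithm 2: Symbolic Variable Elimination**
>
> 1. Eliminate each observable $X$, producing the factor $f_u^{A_u}$ for each leaf $u$ of $X$.
> 2. For each node $u$, taking children before parents:
>    - (a) If $u$ is internal, its outgoing edges $e_0,e_1$ carry factors $g_0^{B_{e_0}}$ and $g_1^{B_{e_1}}$. Eliminate $B_{e_0}$, $B_{e_1}$ and, if present, $H_u$. This produces $g^{A_u}$, where $g=g_0g_1$ at a product node and $g=w_{u,0}g_0+w_{u,1}g_1$ at a sum node.
>    - (b) Let $g^{A_u}$ be the factor on $A_u$. If $u$ is the root, return $g$. Otherwise eliminate $O_{u,k},\dots,O_{u,1}$, replacing $g^{V\vee V'}$ by $g^Vg^{V'}$ at each disjunction. This leaves $g^{B_e}$ on every incoming edge $e$.

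*Proof of Theorem 2.* Every variable is eliminated after all of its children in the BN. The remaining variables therefore always form a BN with their original CPDs. We check that the expectation of the product of the current factors in this BN stays equal to (1). It suffices to check each replacement on assignments of positive probability.

Step 1 is valid because exactly one leaf of $X$ is active. Step 2(a) is exact summation. When $A_u=1$ the sum is $g$, and when $A_u=0$ it is 1 because the weights are normalized. By induction, the node $g$ created for $u$ computes $f_u$.

In Step 2(b), the identity $g^{V\vee V'}=g^Vg^{V'}$ is clear unless $V=V'=1$. In that case two distinct open paths reach $u$. Lemma 6(2,3) then gives $g=g^2$, so the identity still holds.

The algorithm creates one circuit node for each node of the binary form, with the same type, children and weights. It spends constant time per BN variable. ∎

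### 4.4 SPN to Shallow BN

Now let $\mathcal S$ be decomposable. Write $s=|\mathcal S|$ and $n(v)=|\operatorname{scope}(v)|$. An internal node whose scope contains $X$ has exactly one open edge to a child whose scope contains $X$. So the active nodes whose scope contains $X$ form a path $P_X$ from the root to a leaf of $X$.

The ADD of $X$ in the bipartite construction follows all of $P_X$, so a node $v$ is copied $n(v)$ times. We instead store checkpoints in the hidden layers, at finer and finer scales, and start each walk at the nearest checkpoint. There is an obstacle. Different choices below $v$ may split off different variables, so $v$ could still be needed in many ADDs even when checkpoints are close together. We overcome this with a few extra checkpoints. They ensure that all variables split off between $v$ and the next checkpoint lie in one small set that depends only on $v$.

We may assume $d\le\lceil\log_2N\rceil$, since a larger $d$ changes the claimed bound by at most a factor of 2. Put $K=\lfloor N^{1/d}\rfloor+1$, so that $2\le K\le2N^{1/d}$ and $K^d>N$.

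Fix an order of the variables and an order of the nodes. The construction is correct for all orders, and we later choose them at random. The *pivot* $\pi(v)$ is the first variable of $\operatorname{scope}(v)$.

**Definition 3.** Let $1\le j\le d$. A node $v$ is *$j$-large* if $n(v)\ge K^j$. The $j$-large nodes are partitioned into *$j$-blocks* according to the pair $(\pi(v),\lfloor n(v)/K^j\rfloor)$. For a $j$-large node $v$:

- $D_j(v)$ is the set of descendants of $v$ in its block;
- $\rho_j(v)$ is the first node of $D_j(v)$;
- $r_j(v)$ is the largest number of times that $\rho_j$ changes along a directed path that starts at $v$ and stays in its block.

Each $j$-block is partitioned into *$j$-cells* according to $r_j$. In addition, the leaves of each variable form one *$0$-cell*.

There are no $d$-cells, and no leaf is $j$-large for $j\ge1$. All nodes of a cell have the same pivot. For $1\le j\le d$, define
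$$C_j(v)=\begin{cases}\operatorname{scope}(v)\setminus\operatorname{scope}(\rho_j(v))&\text{if $v$ is $j$-large},\\ \operatorname{scope}(v)&\text{otherwise.}\end{cases}$$
In the first case $\rho_j(v)$ is a descendant of $v$ in the same block. So in both cases
$$|C_j(v)|<K^j.\tag{2}$$

Call a set of nodes *convex* if it contains every directed path between two of its members.

**Lemma 7.** All blocks and cells are convex. Moreover, for $j\ge1$:

1. If $z$ is a descendant of $v$ in the same $j$-cell, then $\rho_j(z)=\rho_j(v)$.
2. The $j$-cells can be sorted so that, whenever $z$ is a descendant of $v$ and they lie in different $j$-cells, the cell of $z$ comes first.

*Proof.* The $0$-cells are trivially convex. Along a directed path, $n$ cannot increase and the pivot cannot move earlier. Hence blocks are convex. Within a block, $r_j$ cannot increase along an edge, and it strictly decreases when $\rho_j$ changes. This gives the convexity of cells and (1). For (2), sort lexicographically by increasing $\lfloor n/K^j\rfloor$, then by decreasing position of the pivot, and then by increasing $r_j$. ∎

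Let $Q$ be a cell with pivot $X$. Its active nodes lie on $P_X$, and they are consecutive by convexity. The *exit* $E_Q$ is the last of them, or $\bot$ if there are none. The exits are our checkpoints.

For $j\ge1$, an edge $(a,c)$ is a *$j$-cut* if $a$ is $j$-large and one of the following holds:

- $a$ is a sum node and $c$ lies outside the $j$-cell of $a$;
- $a$ is a product node and both of its children lie outside the $j$-cell of $a$.

If $a$ is active and $(a,c)$ is an open $j$-cut, then $a$ is the exit of its $j$-cell.

**Definition 4.** Let $Q$ be a $j$-cell with $0\le j<d$. Its *region* $R(Q)$ is the set of nodes that have a directed path, possibly empty, to $Q$ using no $(j+1)$-cut. Let $T(Q)$ be the set of tails of the $(j+1)$-cuts whose heads lie in $R(Q)$. Put $W(Q)=R(Q)\cup T(Q)\cup\{{\rm root}\}$.

These sets do not depend on the variables $H_v$. Every node of $W(Q)$ has a descendant in $Q$, so its scope contains the pivot of $Q$.

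**Lemma 8.** Let $Q$ be a $j$-cell and $v\in R(Q)$. Then some $y\in Q$ either lies in the same $(j+1)$-cell as $v$ or satisfies $\operatorname{scope}(y)\subseteq C_{j+1}(v)$.

*Proof.* Take a path from $v$ to some $y\in Q$ with no $(j+1)$-cut. The claim is immediate if $v$ is not $(j+1)$-large, or if the path stays in the $(j+1)$-cell of $v$.

Otherwise, let $(a,c)$ be the first edge that leaves this cell. It is not a cut, so $a$ is a product node whose other child $z$ lies in the cell. By decomposability,
$$\operatorname{scope}(y)\subseteq\operatorname{scope}(c)\subseteq\operatorname{scope}(v)\setminus\operatorname{scope}(z).$$
By Lemma 7(1), $\rho_{j+1}(v)=\rho_{j+1}(z)$, which is a descendant of $z$. Hence the set on the right is contained in $C_{j+1}(v)$. ∎

Algorithm 3 computes the exits at scale $j$ from the exits at scale $j+1$ and the variables $H_v$.

> **Algorithm 3: Find the exit of a $j$-cell $Q$ with pivot $X$**
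>
> 1. Scan the $(j+1)$-cells that meet $T(Q)$, in the order of Lemma 7(2). Let $a$ be the first of their exits that belongs to $T(Q)$. If there is none, let $a$ be the root.
> 2. If $a$ is a leaf, return $a$. Otherwise let $c$ be child number $H_a$ if $a$ is a sum node, and the child whose scope contains $X$ if $a$ is a product node.
> 3. If $a\in Q$ and $c\notin Q$, return $a$. Otherwise, if $c\notin W(Q)$, return $\bot$. Otherwise set $a\leftarrow c$ and go to Step 2.

**Lemma 9.** Algorithm 3 returns $E_Q$.

*Proof.* Let $u$ be the node chosen in Step 1. Every exit in $T(Q)$ is active and has $X$ in its scope, so it lies on $P_X$. By the scanning order, $u$ is the lowest exit of a $(j+1)$-cell in $T(Q)$, or the root if there is no such exit.

The walk follows $P_X$ from $u$ and stays in $W(Q)$. A leaf in $W(Q)$ belongs to $Q$. So any node that the algorithm returns is the last active node of $Q$. In particular, it returns $\bot$ when $E_Q=\bot$.

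Suppose now that $E_Q\ne\bot$. The node $u$ is not strictly below $E_Q$. Indeed, $u$ has a descendant in $Q$, so convexity would then put $u$ in $Q$, contradicting the definition of $E_Q$.

It remains to show that the part of $P_X$ from $u$ to $E_Q$ lies in $W(Q)$. If $P_X$ has no $(j+1)$-cut between the root and $E_Q$, that whole part lies in $R(Q)$. Otherwise let $(a,c)$ be the last such cut. The nodes from $c$ to $E_Q$ lie in $R(Q)$, and $a$ is an exit belonging to $T(Q)$. So $u$ is $a$ or lies below it. In both cases the walk reaches $E_Q$ and returns it. ∎

We next bound the number of regions that contain a given node.

**Lemma 10.** Choose the two orders independently and uniformly at random. With probability at least $1/2$, for every $0\le j<d$, every node lies in the regions of only $O(K\log K\log^3s)$ $j$-cells.

*Proof.* Let $\lambda=\lceil\ln(6s^3)\rceil$. Call a pair of sets $\varnothing\ne V\subseteq U$ *good* if the first element of $V$ is among the first $\lceil\lambda|U|/|V|\rceil$ elements of $U$. In a random order, a fixed pair fails to be good with probability at most
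$$(1-|V|/|U|)^{\lambda|U|/|V|}\le e^{-\lambda}.$$
We apply this to two families of pairs:

- in the variable order, all pairs $V\subseteq U$ in which $V$ is a scope and $U$ is a scope or a difference of two scopes;
- in the node order, all pairs $D_j(z)\subseteq D_j(v)$ with $z\in D_j(v)$.

The first family is fixed and has at most $2s^3$ members. The second is determined by the variable order alone and has at most $ds^2\le s^3$ members. So all pairs are good with probability at least $1/2$. Assume that they are.

*Each block has $O(\log^2s)$ cells.* Along a path inside a $j$-block the sets $D_j$ shrink, so $\rho_j$ only moves later in the node order. Split the path into at most $1+\log_2s$ pieces on which $\lfloor\log_2|D_j|\rfloor$ is constant. If a piece starts at $v$ and contains $z$, then $|D_j(v)|<2|D_j(z)|$. Hence $\rho_j(z)$ is among the first $2\lambda$ nodes of $D_j(v)$. Thus $\rho_j$ takes at most $2\lambda(1+\log_2s)$ values on the path, and never returns to an earlier value. It follows that $r_j=O(\log^2s)$.

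*Few blocks are relevant to a node.* Fix $v$ and $j\ge1$. We count the $j$-blocks that can contain the node $y$ of Lemma 8.

If $y$ lies in the $(j+1)$-cell of $v$, then $\pi(y)=\pi(v)$ and $\lfloor n(y)/K^j\rfloor$ has at most $K$ possible values. This accounts for at most $K$ blocks.

If $\operatorname{scope}(y)\subseteq C_{j+1}(v)$, then $i=\lfloor n(y)/K^j\rfloor$ lies between $1$ and $K-1$ by (2). The pair $\operatorname{scope}(y)\subseteq C_{j+1}(v)$ is good, so $\pi(y)$ is among the first $\lceil\lambda K/i\rceil$ variables of $C_{j+1}(v)$.

The number of blocks is therefore at most
$$K+\sum_{i=1}^{K-1}\lceil\lambda K/i\rceil=O(K\log K\log s).$$
Multiplying by the number of cells per block proves the lemma for $j\ge1$.

For $j=0$, the node $y$ is a leaf and lies in no $1$-cell. Its variable must then belong to $C_1(v)$, which leaves fewer than $K$ cells. ∎

*Proof of Theorem 3.* Encode the nodes and $\bot$ by strings of $b=\lceil\log_2(s+1)\rceil$ bits. The first hidden layer consists of the variables $H_v$. For $j=d-1,\dots,1$, the next layer consists of the $b$ bits of $E_Q$ for every $j$-cell $Q$. The last layer is $\mathbf X$, where $X=1$ exactly when the exit of its $0$-cell is $\mathbb I_x$.

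Each variable outside the first layer is computed by Algorithm 3 from the preceding layer and the variables $H_v$. The depth is thus at most $d$. By Lemma 9 and induction over the layers, $\mathbf X=L_{\rm root}$. By Lemma 6(1), the BN represents $\mathcal S$.

*The ADDs.* We write Algorithm 3 as a decision diagram. For each cell $Q'$ scanned in Step 1, use a binary trie that reads the bits of $E_{Q'}$ and recognizes the codes of the nodes in $Q'\cap T(Q)$. A match leads to the corresponding node of the walk. A mismatch leads to the next trie or, after the last trie, to the start of the walk at the root. These tries have total size $O(b|T(Q)|)$.

The walk needs one test of $H_a$ for each sum node $a\in W(Q)$. Product nodes need no test. The whole diagram therefore has size $O(b|W(Q)|)$.

To obtain the CPD of one output bit, first test that bit. Below its two values, place two copies of the diagram with complementary $0/1$ terminals. The parents of the bit are the other variables tested. This defines a valid deterministic CPD on every parent assignment. All these ADDs respect one order: the layers from last to first, the cells of a layer in scanning order, and the variables $H_v$ in topological order. A cell $Q$ contributes $O(b^2|W(Q)|)$ to the size of the BN, including graph edges.

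*Size.* We have $|W(Q)|\le1+\sum_{v\in R(Q)}(1+\operatorname{indeg}(v))$. On the event of Lemma 10, summing over all cells at all $d$ scales gives
$$|\mathcal B|=O\big(d\cdot b^2\cdot sK\log K\log^3s\big).$$
Since $d\log_2K\le d+\log_2N=O(\log N)$, this is the claimed bound.

*Time.* The values $n,\pi,\rho_j,r_j$ are computed in bottom-up passes, and the cells are formed by sorting. This takes time $O(ds\log s)$. A backward search from $Q$ finds $R(Q)$ and $T(Q)$ in time proportional to $\sum_{v\in R(Q)}(1+\operatorname{indeg}(v))$.

Scopes need not be stored. At a product node, the walk continues to the unique child in $W(Q)$ if there is one, and otherwise stops. Sorting $T(Q)$ and building the ADDs takes time $O(b^2|W(Q)|)$.

If the running time exceeds the bound guaranteed by the event of Lemma 10, restart with fresh orders. The expected number of attempts is at most two. ∎

**Remark 3.** For $d=1$ there are no cuts, and the region of the $0$-cell of $X$ consists of all nodes whose scope contains $X$. The construction then reduces to that of Zhao et al. (2015), with no logarithmic factors.

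### 4.5 Lower Bounds

We use the Gilbert–Varshamov bound in the following form: there are at least $e^{\ell/8}$ binary words of length $\ell$ with pairwise Hamming distance at least $\ell/4$. It follows by greedy selection, because Hoeffding's inequality bounds the number of words within distance $\ell/4$ of a given word by $2^\ell e^{-\ell/8}$.

Let $m=\lfloor\sqrt{M/c_0}\rfloor$ and $\ell=\lceil8\ln m\rceil$, and choose $m$ such words $z_1,\dots,z_m$. Since $M\le2^{N/8}$, we have $2\ell\le N$ for large $N$. Split $\mathbf X$ into $2\ell$ groups, each of size at least $N/(4\ell)$.

For $a,b\in\{1,\dots,m\}$, let $\mathbf x^{ab}$ give every variable of the $i$th group the $i$th bit of the concatenation $z_az_b$. Any two of these $m^2$ assignments differ in at least $N/16$ variables.

Every distribution $(\theta_{ab})$ on these assignments has a small complete and decomposable SPN:

1. For each group and each bit value, take the product of the corresponding indicators.
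2. For each $a$ and each half of the groups, multiply the $\ell$ group nodes specified by $z_a$.
3. For each pair $(a,b)$, multiply the two corresponding halves.
4. Sum these products with weights $\theta_{ab}$, and discard unused nodes.

The size is $O(N+m\ell+m^2)=O(N+m^2)$. This is at most $M$ if $c_0$ is large enough. Also $m^2=\Omega(M)$.

In a bipartite BN we may assume that all hidden variables are roots and that observable variables have only hidden parents. To arrange this, delete the hidden variables without children, and replace each observable root by a hidden root with an observable copy. Since $|\mathcal B|\ge N$, the size grows by at most a constant factor.

**Lemma 11.** Choose positive $\theta_{ab}$ with sum 1 so that $m^2-1$ of them are algebraically independent over $\mathbb Q$. Every BN with this marginal has size $\Omega(m^2)$, and every bipartite one has size $\Omega(Nm^2)$.

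*Proof.* Each $\theta_{ab}$ is a polynomial with integer coefficients in the numbers stored in the CPDs. A field generated over $\mathbb Q$ by $k$ numbers has transcendence degree at most $k$. So the CPDs store at least $m^2-1$ numbers.

Now let the BN be bipartite, and remove all hidden values of probability zero. Given an assignment $\mathbf h$ to the hidden roots, the observable variables are independent, so their conditional support is a subcube. No two of the $\mathbf x^{ab}$ are adjacent, so this subcube is a single point $F(\mathbf h)$.

Call a root $H$ *relevant* if changing $H$ alone can change $F$. Such a change alters at least $N/16$ observable variables. The ADD of each of them must test $H$, and a test of $H$ has $|\operatorname{dom}H|$ outgoing edges. Hence
$$|\mathcal B|\ge\frac N{16}\sum_{H\text{ relevant}}|\operatorname{dom}H|.$$

The function $F$ depends only on the relevant roots, since the others can be changed one at a time without affecting it. So each $\theta_{ab}$ is an integer polynomial in the prior probabilities of the relevant roots. The sum above counts these probabilities, and it is therefore at least $m^2-1$. ∎

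The next lemma does not rely on irrational weights.

**Lemma 12.** There is a nonempty set $J\subseteq\{1,\dots,m\}^2$ such that every bipartite BN within total variation distance $1/20$ of the uniform distribution $\mu_J$ on $\{\mathbf x^{ab}:(a,b)\in J\}$ has size $\Omega(Nm^2/\log^2m)$.

*Proof.* The Gilbert–Varshamov bound gives a family of at least $e^{m^2/8}-1$ nonempty sets $J$ whose pairwise symmetric differences have size at least $m^2/4$. For two of them with $|J|\ge|J'|$, the distance between $\mu_J$ and $\mu_{J'}$ is $|J\setminus J'|/|J|\ge1/8$. This distance is unchanged if we keep only one variable from each group.

Suppose that every $\mu_J$ in the family has a bipartite approximation of size at most $\beta$. In each approximation, keep from every group the variable with the smallest ADD, and label it by its group. Keep also the roots tested by these ADDs.

The retained ADDs have total size at most $L=\lceil4\ell\beta/N\rceil$. In particular $2\ell\le L$, and the domain sizes of the retained roots sum to at most $L$. The resulting distributions on $2\ell$ bits are at pairwise distance at least $1/8-2/20=1/40$.

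Each retained network is described by one of $2^{O(L\log L)}$ labeled shapes, together with at most $2L$ numbers in $[0,1]$: the root probabilities and the terminal values. Terminals that no assignment reaches may be set to zero.

Suppose two networks have the same shape, and their corresponding numbers differ by at most $\eta=1/(100L)$. Coupling first the roots and then the outputs bounds their distance by
$$L\eta+2\ell\eta\le1/50<1/40.$$
So different sets $J$ give different shapes or different numbers after rounding down to multiples of $\eta$. Hence
$$e^{m^2/8}-1\le2^{O(L\log L)}(100L+1)^{2L}.$$
This gives $L=\Omega(m^2/\log m)$, and so $\beta=\Omega(Nm^2/\log^2m)$. ∎

*Proof of Theorem 4.* The SPNs above have size at most $M$, and $m^2=\Theta(M)$. Part 1 follows from Lemma 11, and part 2 follows from Lemma 12. ∎

## 5 Discussion

The results identify the source of the factor $N$. In a bipartite BN, a random choice that affects many observable variables must be read separately by each of them. A further hidden layer can summarize many choices in a short checkpoint, and unrestricted depth lets each choice be read a constant number of times. The number of layers needed for a given overhead does not depend on the depth of the SPN. For any fixed $\varepsilon>0$ and any family with $|\mathcal S|\le2^{N^{o(1)}}$, constant depth suffices for size $O(N^\varepsilon|\mathcal S|)$.

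Small in-degree does not imply small tree-width. Theorem 2 relies on splitting factors at deterministic nodes, and it makes no claim about elimination with ordinary tables. In both constructions the observable variables have no children, so the limits on causal interpretation noted by Papantonis & Belle (2020) still apply.

Several questions remain open. Our bounds are tight at depth 1 and at unrestricted depth, but we do not know whether the exponent $1/d$ is optimal for $d\ge2$. We have not optimized the logarithmic factors in Theorem 3, and they outweigh its saving when the SPN is exponentially large. That theorem also requires decomposability, and we prove recovery by Variable Elimination only for the BN of Theorem 1.

## 6 Conclusion

Converting an SPN into a BN takes $\Theta(|\mathcal S|)$ time and space in the worst case, even when the SPN is only complete and consistent. For decomposable SPNs, requiring a bipartite BN raises the worst-case size to $\Theta(N|\mathcal S|)$ throughout the range of Theorem 4, while $d$ hidden layers bring the overhead down to $N^{1/d}$ up to logarithmic factors. A natural next step is to determine the optimal overhead for two hidden layers.
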